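# The memory needed to learn and test with halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension $d$, about $\varepsilon^{-2}$ examples suffice to learn a halfspace agnostically, or to compare two distributions in the halfspace Kolmogorov–Smirnov distance. We ask what happens when the examples arrive as an i.i.d. stream and only $s$ bits can be kept. For every $d\ge2$ and every $s$ above a polylogarithmic threshold, we show that both problems have sample complexity
$$\varepsilon^{-2}+\varepsilon^{-(d+1)}\,s^{-(d^2+1)/(2d)}$$
up to a factor $\varepsilon^{o(1)}$. In particular, the optimal sample size is attained at memory $\varepsilon^{-2d(d-1)/(d^2+1)\pm o(1)}$. In the plane this is $\varepsilon^{-4/5}$, whereas streaming summaries use $\varepsilon^{-4/3}$. The lower bound rests on a general theorem, which shows that evidence in temporarily stored examples does not accumulate over time. The upper bound is distribution-free.

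## 1 INTRODUCTION

The classical guarantees of statistical learning assume that the learner can inspect its whole sample. For halfspaces in fixed dimension, $O(\varepsilon^{-2})$ examples then suffice to come within $\varepsilon$ of the best classifier (Talagrand, 1994). On a data stream, each example is seen once and most of them must be forgotten. How many additional examples this costs is a basic question of learning theory (Shamir, 2014; Steinhardt et al., 2016).

The same question arises in drift detection. There, two distributions are commonly compared by the largest difference of their masses over a class of sets (Kifer et al., 2004; see Bun et al., 2026, for sample complexity without a memory bound). For half-lines this is the Kolmogorov–Smirnov distance. Lebeda and Tětek (2024) showed that identity in this distance can be tested with the optimal number of samples and polylogarithmic memory. They raised further problems on bounded-memory testing of non-discrete distributions, starting with the two-sample case. Halfspaces give the affine invariant extension of this distance to $\mathbb R^d$.

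For $d\ge2$, the smallest memory we know of for a sample-optimal method comes from maintaining an $\varepsilon$-approximation of the stream. This takes $\tilde O(\varepsilon^{-2d/(d+1)})$ points (Matoušek et al., 1993; Suri et al., 2006; Agarwal et al., 2013). Lower bounds for i.i.d. streams mostly draw their hardness from a large dimension or alphabet. They use communication and information arguments (Braverman et al., 2016; Dagan and Shamir, 2018; Diakonikolas et al., 2019), or follow posteriors along a branching program (Raz, 2017; Garg et al., 2018, 2021). To our knowledge, the trade-off for halfspaces was not known in any dimension $d\ge2$.

This paper determines its exponents for every fixed $d\ge2$. Learning, estimation and testing turn out to be equally hard. The polylogarithmic memory that suffices on the line fails already in the plane, yet $\varepsilon$-approximations are polynomially larger than necessary.

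We first define the tasks and state the trade-off. We then give a general lower bound, apply it to halfspaces, and describe a matching algorithm. Finally, we derive consequences for sample-optimal learning and for drift detection.

## 2 A TRADE-OFF BETWEEN MEMORY AND SAMPLES

Throughout, $d\ge2$ is fixed and $\varepsilon$ is sufficiently small. Constants may depend on $d$ and, where it occurs, on $\eta$. Proofs are given in the supplemental material, whose auxiliary statements carry the prefix "A".

### 2.1 Definition of the streaming tasks

Let $\mathcal H$ be the set of closed halfspaces of $\mathbb R^d$. For a distribution $D$ of $(X,Y)\in\mathbb R^d\times\{-1,1\}$, put
$$F(A)=\mathbb E[Y\,1_A(X)],\qquad \Delta(D)=\sup_{H\in\mathcal H}|F(H)|.$$

**Definition 1.** We consider three tasks, each to be solved with probability at least $2/3$.

1. *Learning:* output $H\in\mathcal H$ with $F(H)\ge\sup_{\mathcal H}F-\varepsilon$.
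2. *Estimation:* output a number within $\varepsilon$ of $\Delta(D)$.
3. *Testing:* given that $Y$ is uniform, decide whether $X$ and $Y$ are independent or $\Delta(D)\ge\varepsilon$.

The classifier that predicts $+1$ exactly on $H$ has error $\mathbb P(Y=1)-F(H)$. So the first task is proper agnostic learning. If $Y$ records from which of two time windows $X$ was drawn, the third task is a drift test, with absence of drift expressed as independence of data and time (Hinder et al., 2019).

**Definition 2.** A *streaming algorithm with $s$ bits and $n$ samples* has states $V_t\in\{0,1\}^s$ with $V_t=f_t(V_{t-1},X_t,Y_t,R)$ for $t=1,\dots,n$. The examples are i.i.d., the maps $f_t$ are arbitrary measurable maps, and $R$ is an independent random seed that is not charged to the memory. The initial state is a function of $R$, and the output is a function of $(V_n,R)$.

To count bits we fix the precision of the data. Let $G_\varepsilon\subset[0,1)^d$ be the grid of spacing $2^{-\lceil2\log_2(1/\varepsilon)\rceil}$. For each task, let $n^*(\varepsilon,s)$ be the least sample size with which an $s$-bit algorithm solves it for all distributions with $X\in G_\varepsilon$. Put
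$$\alpha=\frac{d^2+1}{2d}.$$

**Theorem 1.** *Let $\eta>0$. There are $c,C>0$ such that, for each of the three tasks and all $s\ge C\log^3(1/\varepsilon)$,*
$$c\left(\frac1{\varepsilon^2}+\frac{1}{\varepsilon^{d+1}s^{\alpha}\log^{10(d+1)}(1/\varepsilon)}\right)\le n^*(\varepsilon,s)\le C\left(\frac1{\varepsilon^2}+\frac1{\varepsilon^{d+1+\eta}s^{\alpha}}\right).$$

*Remark 1.* Since $\alpha>1$, the trade-off is not of the form "memory times samples is constant". In the plane it reads $n\,s^{5/4}\approx\varepsilon^{-3}$.

### 2.2 Road map

Figure 1 shows how Theorem 1 is obtained.

$$\begin{array}{ccccc}
\text{likelihood ratios (Theorem 2)}&\Longrightarrow&\text{thin slabs (Theorem 3)}&\Longrightarrow&\text{lower bound}\\[4pt]
\text{cuttings}&\Longrightarrow&\text{nested brackets (Theorem 4)}&\Longrightarrow&\text{upper bound}
\end{array}$$

*Figure 1: The two halves of Theorem 1.*

The exponent has the following informal explanation. Hide a label bias $\rho$ in one of $m^d$ slabs of width $1/m$, so that $\varepsilon\approx\rho/m$. A counter can check one slab with $m/\rho^2$ samples, so $s$ counters need $m^{d+1}/(\rho^2s)$ samples in total.

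Storing $s$ examples is better if many more than $s$ slabs each contain $\rho^{-2}$ of them. This stops being possible at $\rho^{-2}\approx s^{1-1/d}$, the number of points in one layer of a $d$-dimensional grid of size $s$. Substituting this value of $\rho$ gives $\varepsilon^{-(d+1)}s^{-\alpha}$.

### 2.3 Memory as a bound on likelihood ratios

The general lower bound involves no geometry.

**Definition 3.** Let $(\mathcal X,\nu)$ and $(\mathcal A,\mu)$ be probability spaces. A *bias family of size $\rho\le1$* is a measurable map $(a,x)\mapsto h_a(x)\in[-\rho,\rho]$. Let $D_0$ be the product of $\nu$ and the uniform distribution on $\{-1,1\}$. Let $D_a$ have density $1+y\,h_a(x)$ with respect to $D_0$.

We need two properties. The first limits what counters can achieve, and the second limits what stored examples can achieve.

**Definition 4.** A bias family is *$\lambda$-spread* if all bounded measurable $u$ satisfy
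$$\int\Big(\int u(a)h_a(x)\,d\mu(a)\Big)^2d\nu(x)\le\lambda\int u^2\,d\mu .$$
A sequence $x_1,\dots,x_\tau$ is *$(S,\kappa,\gamma)$-thin* if every set $J$ of at most $S$ indices satisfies
$$\int N_J(a)\,1\{N_J(a)>\kappa\}\,d\mu(a)\le\kappa\gamma\tau,\qquad N_J(a)=\#\{j\in J:h_a(x_j)\ne0\}.$$

**Theorem 2.** *There is an absolute constant $\Lambda_0$ such that the following holds for $\Lambda\ge\Lambda_0$. Consider a $\lambda$-spread bias family of size $\rho$. Suppose that, for every $\tau\le e^\Lambda$, a sequence of $\tau$ independent draws from $\nu$ is $(S,\kappa,\gamma)$-thin with probability at least $1-e^{-3\Lambda}$. Here $S$ is a positive integer and*
$$S\le e^\Lambda,\qquad\kappa\ge\Lambda^4,\qquad\rho^2\kappa\le\Lambda^{-12},\qquad\gamma\ge\max(e^{-\Lambda},\Lambda^9\lambda S).$$
*Then every algorithm with at most $S$ bits, $n\le1/\gamma$ samples and binary output satisfies*
$$\int\big|\mathbb P_{D_a}(\text{output }1)-\mathbb P_{D_0}(\text{output }1)\big|\,d\mu(a)\le\frac4\Lambda .$$

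A state may contain the latest example, so the sequence of all states can reveal the entire sample. The proof must therefore use forgetting. We truncate the likelihood ratio of the current state, in the spirit of Raz (2017), but do so separately on each dyadic interval of time. Each truncation error is then paid only twice. To bound the contribution of stored examples, we adapt Maurey's sampling method, as used for restricted isometries (Rudelson and Vershynin, 2008; Haviv and Regev, 2016), to vectors that depend on the past of the stream.

### 2.4 Halfspaces as thin slabs

Let $\nu$ be uniform on $[0,1]^d$, and let $\mu$ be uniform on $[0,\frac1{4d}]^{d-1}\times[\frac14,\frac12]$. Write $x=(x',x_d)$ and $a=(a',a_d)$. For a real number $m\ge4(d+1)$, the *slab family* is $h_a(x)=\rho\,\psi(\zeta_a(x))$, where
$$\zeta_a(x)=m\,(x_d-\langle a',x'\rangle-a_d),\qquad\psi=2^{-d}\sum_{l=0}^d(-1)^l\binom dl1_{[l,l+1)}.$$
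Finite differences across hyperplanes are a tool from discrepancy theory (Chazelle et al., 1995). We prove that this family is spread by the Fourier computation that underlies ridgelets (Candès, 1999).

**Theorem 3.** *Let $\Lambda=(d+1)\ln(1/\varepsilon)$, and let $S$ be an integer with $\Lambda^8\le S\le\varepsilon^{-2}$. There is a slab family with the following properties.*

1. *Under every $D_a$, the label is uniform and the halfspace $H_a=\{\zeta_a\le1\}$ has $F(H_a)=4\varepsilon$.*
2. *If an $S$-bit algorithm satisfies $\mathbb P_{D_a}(\text{output }1)-\mathbb P_{D_0}(\text{output }1)\ge1/4$ for all $a$, then it reads at least $c\,\varepsilon^{-(d+1)}S^{-\alpha}\Lambda^{-6(d+1)}$ samples.*

### 2.5 Halfspaces as nested brackets

A *bracket* is a pair $(B,U)$ of disjoint subsets of $\mathbb R^d$. It *contains* $H$ if $B\subset H\subset B\cup U$. Thus $U$ is the region that the bracket leaves undecided.

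Our algorithm, Bracket Sweep (BraS), traverses a $K$-ary tree of depth $k$. Each node $z$ has a region $U_z$ and a class $\mathcal H_z$. At the root these are $\mathbb R^d$ and $\mathcal H$. A child $z'$ of $z$ is given by a bracket $(B,U)$, and
$$A_{z'}=U_z\cap B,\qquad U_{z'}=U_z\cap U,\qquad\mathcal H_{z'}=\{H\in\mathcal H_z:(B,U)\text{ contains }H\}.$$
For $H\in\mathcal H_{z'}$, the set $H\cap U_z$ is the disjoint union of $A_{z'}$ and $H\cap U_{z'}$. So if $z_1,\dots,z_k$ is the path to a leaf and $H\in\mathcal H_{z_k}$, then
$$F(H)=\sum_{i=1}^kF(A_{z_i})+F(H\cap U_{z_k}).\tag{1}$$

Regions deep in the tree have small mass, so their terms in (1) can be estimated from few samples. Such hierarchies go back to Chazelle (1993), and Matheny and Phillips (2021) combined them with subsampling to maximize $F$ quickly on a stored data set. Here only a small part of the tree exists at any time.

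Given $g\le k$, a *block of depth $i$* consists of all depth-$i$ descendants of one node of depth $\max(0,i-g)$. The children of a block form one block if $i<g$, and $K$ blocks otherwise. BraS starts with the root and treats one block at a time (Algorithm 1). The leaves of a block have a close common ancestor, so they can share their stored examples. This sharing is the source of the exponent $\alpha>1$.

**Algorithm 1: BraS.** Procedure VISIT(block $Z$ of depth $i$). Hats denote averages over the batch just read.

1. If $i<k$:
   - Read $N_i'$ examples. Each $z\in Z$ stores those with $X\in U_z$ and computes its $K$ children from them.
   - Read $N_i$ examples. Each child $z'$ computes $\hat F(A_{z'})$ with one counter.
   - Call VISIT on each block of children in turn.
2. If $i=k$:
   - Read $N_k$ examples and store those with $X\in\bigcup_{z\in Z}U_z$.
   - Score every pair $(z,H)$ with $z\in Z$ and $H\in\mathcal H_z$ by (1), with $\hat F$ in place of $F$.
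   - Update the records for the largest score and the largest absolute score.
3. Release everything stored in this call, except for the records.

**Theorem 4.** *Let $\eta>0$ and $M\ge1$. With suitable parameters, BraS solves the three tasks for every distribution on $\mathbb R^d\times\{-1,1\}$. It stores $O(M\log^2(1/\varepsilon))$ items, each an example or an $O(\log(1/\varepsilon))$-bit counter. It reads $O(\varepsilon^{-2}+\varepsilon^{-(d+1)-\eta}M^{-\alpha})$ examples.*

## 3 APPLICATIONS

### 3.1 Learning at the optimal sample size

The two terms of Theorem 1 meet at $s=\varepsilon^{-\sigma}$, where
$$\sigma=\frac{d-1}{\alpha}=\frac{2d(d-1)}{d^2+1}.$$

**Corollary 1.** *For every $\eta>0$, the three tasks can be solved on $G_\varepsilon$ with $O(\varepsilon^{-2})$ samples and $O(\varepsilon^{-\sigma-\eta})$ bits. Every algorithm with $\tilde O(\varepsilon^{-2})$ samples needs $\tilde\Omega(\varepsilon^{-\sigma})$ bits. Every algorithm with polylogarithmic memory needs $\tilde\Omega(\varepsilon^{-(d+1)})$ samples.*

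*Table 1: Exponent of $1/\varepsilon$ in the memory of sample-optimal methods.*

| Method | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|
| Storing the sample | 2 | 2 | 2 |
| Streaming $\varepsilon$-approximation | 4/3 | 3/2 | 8/5 |
| BraS and the lower bound | 4/5 | 6/5 | 24/17 |

### 3.2 Two-sample tests and drift detection

For distributions $P,Q$ on $G_\varepsilon$, let $\|P-Q\|_{\mathcal H}=\sup_{H\in\mathcal H}|P(H)-Q(H)|$.

**Corollary 2.** *Consider deciding between $P=Q$ and $\|P-Q\|_{\mathcal H}\ge\varepsilon$ with $s$ bits. If samples of $P$ and $Q$ arrive alternately, the upper bound of Theorem 1 holds. For any order of arrival fixed in advance, the lower bound of Theorem 1 holds for the number of samples of $Q$. This remains true if $P$ is known to be uniform.*

In particular, the lower bound applies to the delay of every drift detector for the halfspace distance. It holds even if the detector knows the distribution before the change and the only time at which a change can occur.

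## 4 DISCUSSION

We have determined the exponents of the memory–sample trade-off for agnostic learning, estimation and testing with halfspaces in every fixed dimension $d\ge2$. An optimal algorithm uses counters at coarse scales and stored examples at fine scales. The hardest inputs lie at the scale where the two are equally effective.

Several questions remain open. Our bounds differ by $\varepsilon^{-\eta}$ and logarithmic factors, and we have not tracked the dependence of the constants on $d$. The upper bound in Corollary 2 needs continued access to both distributions. If all samples of an unknown $P$ precede those of $Q$, more memory may be necessary. Finally, Theorem 2 is not specific to halfspaces and may give sharp trade-offs for other geometric classes.

## References

Agarwal, P. K., Cormode, G., Huang, Z., Phillips, J. M., Wei, Z. and Yi, K. (2013). Mergeable summaries. *ACM Trans. Database Syst.* 38.

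Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Bun, M., Desai, R. and Ferreira Pinto Jr., R. (2026). Testing distributions against bounded distinguishers. arXiv:2607.15645.

Candès, E. J. (1999). Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.* 6.

Chazelle, B. (1993). Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.* 9.

Chazelle, B. and Friedman, J. (1990). A deterministic view of random sampling and its use in geometry. *Combinatorica* 10.

Chazelle, B., Matoušek, J. and Sharir, M. (1995). An elementary approach to lower bounds in geometric discrepancy. *Discrete Comput. Geom.* 13.

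Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*.

Diakonikolas, I., Gouleakis, T., Kane, D. M. and Rao, S. (2019). Communication and memory efficient testing of discrete distributions. *COLT*.

Garg, S., Kothari, P. K., Liu, P. and Raz, R. (2021). Memory-sample lower bounds for learning parity with noise. *RANDOM*.

Garg, S., Raz, R. and Tal, A. (2018). Extractor-based time-space lower bounds for learning. *STOC*.

Gressman, P. T. (2011). On multilinear determinant functionals. *Proc. Amer. Math. Soc.* 139.

Haviv, I. and Regev, O. (2016). The restricted isometry property of subsampled Fourier matrices. *SODA*.

Hinder, F., Artelt, A. and Hammer, B. (2019). A probability theoretic approach to drifting data in continuous time domains. arXiv:1912.01969.

Kifer, D., Ben-David, S. and Gehrke, J. (2004). Detecting change in data streams. *VLDB*.

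Lebeda, C. J. and Tětek, J. (2024). Testing identity of distributions under Kolmogorov distance in polylogarithmic space. arXiv:2410.22123.

Matheny, M. and Phillips, J. M. (2021). Approximate maximum halfspace discrepancy. *ISAAC*.

Matoušek, J. (1991). Cutting hyperplane arrangements. *Discrete Comput. Geom.* 6.

Matoušek, J., Welzl, E. and Wernisch, L. (1993). Discrepancy and approximations for bounded VC-dimension. *Combinatorica* 13.

Raz, R. (2017). A time-space lower bound for a large class of learning problems. *FOCS*.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NIPS*.

Steinhardt, J., Valiant, G. and Wager, S. (2016). Memory, communication, and statistical queries. *COLT*.

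Suri, S., Tóth, C. D. and Zhou, Y. (2006). Range counting over multidimensional data streams. *Discrete Comput. Geom.* 36.

Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* 22.

## A SUPPLEMENTAL MATERIAL

### A.1 Theorems and proofs

#### A.1.1 Memory as a bound on likelihood ratios

We work under the assumptions of Theorem 2 and use freely that $\Lambda$ is large. By conditioning on the seed, we may assume that the algorithm is deterministic. Probabilities and expectations refer to $D_0$ unless stated otherwise. States of probability zero are ignored, since they also have probability zero under every $D_a$. Put
$$\theta=\Lambda^{-2},\qquad\beta=\Lambda^{-4},$$
and note that $n\le e^\Lambda$ and $\rho\le\Lambda^{-8}$.

Let $\mathcal F_j$ be generated by the first $j$ examples. For $j\le t$, the state $V_t$ is a function of $V_j$ and of examples independent of $\mathcal F_j$. Hence
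$$\mathbb E\big[\mathbb E[W\mid V_j]\mid V_t\big]=\mathbb E[W\mid V_t]\quad\text{for bounded }\mathcal F_j\text{-measurable }W.\tag{2}$$
Let $L_t(a)$ be the likelihood ratio of $V_t$ under $D_a$ against $D_0$. It satisfies $L_0=1$ and
$$L_t(a)=\mathbb E\big[L_{t-1}(a)(1+Y_th_a(X_t))\mid V_t\big].\tag{3}$$

A *dyadic interval* is a subset of $\{1,\dots,n\}$ of the form $\{p2^l+1,\dots,(p+1)2^l\}$. Let $\mathcal D(t)$ be the partition of $\{1,\dots,t\}$ into dyadic intervals given by the binary expansion of $t$. Then $|\mathcal D(t)|\le2\Lambda$. For each $I$, the times $t$ with $I\in\mathcal D(t)$ are consecutive.

**Definition A.1.** Fix $a$ and put $\ell_0=1$. For $t=1,\dots,n$, first define, for every dyadic interval $I$ with right endpoint $t$,
$$Z_I=\sum_{j\in I}\ell_{j-1}Y_jh_a(X_j),\qquad g_I=\mathbb E[Z_I\mid V_t],\qquad\delta_I=\operatorname{sign}(g_I)(|g_I|-\theta)_+ .$$
Then define the *clipped likelihood ratio*
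$$\ell_t=1+\sum_{I\in\mathcal D(t)}\mathbb E[g_I-\delta_I\mid V_t].$$

Since $|g_I-\delta_I|\le\theta$, we have $|\ell_t-1|\le2/\Lambda$, and in particular $|\ell_t|\le2$. Also, $\ell_t=\ell_t(a)$ is a measurable function of $a$ and $V_t$.

**Lemma A.1.** *For every $a$, with the sum running over all dyadic intervals,*
$$\mathbb E|L_n(a)-1|\le\frac2\Lambda+2\sum_I\mathbb E|\delta_I(a)| .$$

*Proof.* By (2),
$$\ell_t=1+\mathbb E\Big[\sum_{j\le t}\ell_{j-1}Y_jh_a(X_j)-\sum_{I\in\mathcal D(t)}\delta_I\;\Big|\;V_t\Big].$$
Comparing this identity at $t$ and at $t-1$, and using (2) again, gives
$$\ell_t=\mathbb E\big[\ell_{t-1}(1+Y_th_a(X_t))\mid V_t\big]+\mathbb E\Big[\sum_{I\in\mathcal D(t-1)}\delta_I-\sum_{I\in\mathcal D(t)}\delta_I\;\Big|\;V_t\Big].$$
Subtract this from (3). The factor $1+Y_th_a(X_t)$ is nonnegative, has mean one and is independent of $\mathcal F_{t-1}$. Therefore
$$\mathbb E|L_t-\ell_t|\le\mathbb E|L_{t-1}-\ell_{t-1}|+\sum_{I\in\mathcal D(t-1)\triangle\mathcal D(t)}\mathbb E|\delta_I| .$$
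Each $I$ occurs in at most two of these symmetric differences. Sum over $t$ and use $|\ell_n-1|\le2/\Lambda$. ∎

Now fix a dyadic interval $I$. Put $\tau=|I|$ and $r=\gamma\tau$, so that $e^{-\Lambda}\le r\le1$. Call a measurable $u:\mathcal A\to\mathbb R$ *admissible* if $\int|u|\,d\mu\le1$ and $|u|\le1/r$. For such $u$, put
$$c_j^u(x)=\int u(a)\,\ell_{j-1}(a)\,h_a(x)\,d\mu(a).$$
For fixed $u$, the function $c_j^u$ is determined by $\mathcal F_{j-1}$. Since $\int u^2d\mu\le1/r$ and the family is spread,
$$\int uZ_I\,d\mu=\sum_{j\in I}Y_jc_j^u(X_j),\qquad|c_j^u|\le2\rho,\qquad\int(c_j^u)^2\,d\nu\le\frac{4\lambda}r.\tag{4}$$

**Lemma A.2.** *Outside an event of probability at most $e^{-3\Lambda}+e^{-4\Lambda}$, the following holds. For every admissible $u$ and every $i\in\{1,\dots,S\}$, fewer than $i$ indices $j\in I$ satisfy $|c_j^u(X_j)|>\beta/i$.*

*Proof.* For $i<\Lambda^2$ the claim is deterministic, because $2\rho\le\beta/i$. Fix $\Lambda^2\le i\le S$ and put $q=\lfloor i/\Lambda^2\rfloor$, so that $q\ge i/(2\Lambda^2)$.

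*Step 1: events that do not involve $u$.* For $\omega=(a_l,\xi_l)_{l\le q}\in(\mathcal A\times\{-1,0,1\})^q$, define
$$\hat c_j(x)=\frac1q\sum_l\xi_l\,\ell_{j-1}(a_l)h_{a_l}(x),\qquad\hat\pi(x)=\frac1q\sum_l|\xi_l|\,1\{h_{a_l}(x)\ne0\},$$
$$E_j=\{x:|\hat c_j(x)|>\beta/(2i)\ \text{ and }\ \hat\pi(x)\le8\kappa/i\}.$$
Call $\omega$ *surprising* if
$$\sum_{j\in I}1\{X_j\in E_j\}\ge i/2\qquad\text{and}\qquad\sum_{j\in I}\nu(E_j)\le i/16 .$$
For fixed $\omega$, the set $E_j$ is determined by $\mathcal F_{j-1}$. Hence
$$\mathbb E\exp\Big(\sum_{j\in I}1\{X_j\in E_j\}-(e-1)\sum_{j\in I}\nu(E_j)\Big)\le1,$$
and $\omega$ is surprising with probability at most $e^{-i/4}$.

Let $W_i$ be the measure of the set of surprising $\omega$ under the reference measure $(\mu\otimes\mathrm{Unif}\{-1,0,1\})^{\otimes q}$. By Fubini's theorem, $\mathbb EW_i\le e^{-i/4}$.

*Step 2: a violation makes $W_i$ large.* Fix a stream for which $(X_j)_{j\in I}$ is thin. Suppose that an admissible $u$ and a set $J\subset I$ of size $i$ satisfy $|c_j^u(X_j)|>\beta/i$ for all $j\in J$. Put $\pi(x)=\int|u(a)|\,1\{h_a(x)\ne0\}\,d\mu(a)$. Thinness gives
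$$\sum_{j\in J}\pi(X_j)=\int|u|N_J\,d\mu\le\kappa+\frac{\kappa\gamma\tau}r=2\kappa .$$
So $J'=\{j\in J:\pi(X_j)\le4\kappa/i\}$ has at least $i/2$ elements.

Draw the $q$ entries of $\omega$ independently, as follows. The sub-probability measure $|u|\,d\mu$ produces the pair $(a,\operatorname{sign}u(a))$. With the remaining probability take $(a,0)$ with $a\sim\mu$. The resulting law of $\omega$ has density at most $(3/r)^q\le e^{2i/\Lambda}$ with respect to the reference measure.

Under this law, $\hat c_j(x)$ has mean $c_j^u(x)$, and $q\hat\pi(x)$ is binomial with parameters $q$ and $\pi(x)$. For fixed $x$ and $j$, each of the following events has probability at most $e^{-3\Lambda}$:

- (a) $\hat\pi(x)>8\kappa/i$, provided that $\pi(x)\le4\kappa/i$;
- (b) $\hat\pi(x)\le8\kappa/i$, provided that $\pi(x)>16\kappa/i$;
- (c) $|\hat c_j(x)-c_j^u(x)|>\beta/(4i)$, provided that $\pi(x)\le16\kappa/i$.

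Claims (a) and (b) follow from Chernoff's bounds, since $q\kappa/i\ge\Lambda^2/2$. In (c), the centered summands are bounded by $4\rho$ and have variance at most $64\rho^2\kappa/i$. Both $\rho^2\kappa$ and $\rho\beta$ are at most $\Lambda^{-12}$. So Bernstein's inequality gives the bound
$$2\exp\Big(-\frac qi\cdot\frac{\beta^2/16}{128\rho^2\kappa+\rho\beta}\Big)\le2e^{-\Lambda^2/4128}\le e^{-3\Lambda}.$$

By (a) and (c), with probability at least $1-2Se^{-3\Lambda}\ge3/4$ we have $X_j\in E_j$ for all $j\in J'$.

By (b) and (c), any $x$ with $|c_j^u(x)|\le\beta/(4i)$ lies in $E_j$ with probability at most $e^{-3\Lambda}$. The measure of the remaining $x$ is bounded by (4) and Markov's inequality. Thus
$$\mathbb E_\omega\sum_{j\in I}\nu(E_j)\le\tau e^{-3\Lambda}+\tau\cdot\frac{4\lambda}r\cdot\frac{16i^2}{\beta^2}\le1+\frac{64\,i}\Lambda\le\frac i{64},$$
where we used $\lambda i\le\lambda S\le\gamma\Lambda^{-9}$. So $\sum_j\nu(E_j)\le i/16$ with probability at least $3/4$.

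Altogether, $\omega$ is surprising with probability at least $1/2$. By the density bound, $W_i\ge\frac12e^{-2i/\Lambda}$.

*Step 3: conclusion.* By Step 1 and Markov's inequality,
$$\mathbb P\big(W_i\ge\tfrac12e^{-2i/\Lambda}\big)\le2e^{2i/\Lambda-i/4}\le e^{-\Lambda^2/8}.$$
The sum over $i\le S$ is at most $e^{-4\Lambda}$. Thinness fails with probability at most $e^{-3\Lambda}$. ∎

**Lemma A.3.** $\displaystyle\int\mathbb E|\delta_I(a)|\,d\mu(a)\le\tau\,(\theta\gamma+2e^{-3\Lambda})$.

*Proof.* Let $V$ be the state at the right endpoint of $I$. For each value $v$ of $V$, put
$$g_v(a)=\mathbb E[Z_I(a)\mid V=v],\qquad R_v=\{|g_v|>\theta\},\qquad r_v=\max(r,\mu(R_v)).$$
The function $u_v=\operatorname{sign}(g_v)1_{R_v}/r_v$ is admissible and not random.

Write $c_j=c_j^{u_v}(X_j)$. We split $\sum_{j\in I}Y_jc_j$ into *large* terms, with $|c_j|>\beta/S$, and the remaining *small* terms.

Outside the exceptional event of Lemma A.2, there are fewer than $S$ large terms, and the $i$-th largest is at most $\beta/i$ in absolute value. Their sum is then at most $\beta(1+\ln S)\le\theta/2$, for all $v$ at once.

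For the small terms, put $t=S/\beta$. The label $Y_j$ is uniform and independent of $X_j$ and $\mathcal F_{j-1}$. Using $\cosh z\le1+z^2$ for $|z|\le1$, and (4), we get
$$\mathbb E\big[\exp(tY_jc_j1\{|c_j|\le\beta/S\})\mid\mathcal F_{j-1}\big]\le\exp(4t^2\lambda/r).$$
So the small terms sum to more than $\theta/2$ with probability at most
$$\exp(-t\theta/2+4t^2\lambda/\gamma)\le\exp(-S\Lambda^2/2+4S/\Lambda).$$
The sum of this bound over the at most $2^S$ states is at most $e^{-4\Lambda}$.

Hence there is an event $\Omega'$ of probability at most $2e^{-3\Lambda}$ outside which $\int u_vZ_I\,d\mu\le\theta$ for all $v$. By (4), this integral never exceeds $\tau$. Therefore
$$\int(|g_v|-\theta)_+\,d\mu=r_v\,\mathbb E\Big[\int u_vZ_I\,d\mu\;\Big|\;V=v\Big]-\theta\mu(R_v)\le\theta r+\tau\,\mathbb P(\Omega'\mid V=v),$$
because $r_v\le1$ and $r_v-\mu(R_v)\le r$. Now average over $v$. ∎

**Proof of Theorem 2.** The lengths of all dyadic intervals sum to at most $2\Lambda n$. By Lemmas A.1 and A.3, together with $n\gamma\le1$ and $n\le e^\Lambda$,
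$$\int\mathbb E|L_n(a)-1|\,d\mu\le\frac2\Lambda+4\Lambda n(\theta\gamma+2e^{-3\Lambda})\le\frac8\Lambda .$$
The total variation distance between the laws of $V_n$ under $D_a$ and $D_0$ equals $\frac12\mathbb E|L_n(a)-1|$. ∎

#### A.1.2 Halfspaces as thin slabs

The function $h_a$ is nonzero exactly on the slab $\{0\le\zeta_a<d+1\}$. The Lebesgue density of $\mu$ is bounded by a constant depending only on $d$.

**Lemma A.4.** *The slab family is $\lambda$-spread with $\lambda=C_1\rho^2m^{-(d+1)}$, where $C_1$ depends only on $d$.*

*Proof.* By duality, it suffices to bound the adjoint operator. Let $f\in L^2(\nu)$, extended by zero, and put $T(a)=\int h_a(x)f(x)\,dx$ for all $a\in\mathbb R^d$.

With the convention $\hat f(\xi)=\int f(x)e^{-2\pi\mathrm i\langle\xi,x\rangle}dx$, the Fourier transform of $T$ in the variable $a_d$ is
$$\frac\rho m\,\hat\psi(-w/m)\,\hat f(-wa',w).$$
Plancherel's theorem and the substitution $\xi'=-wa'$ give
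$$\int_{\mathbb R^d}T^2\,da=\frac{\rho^2}{m^2}\iint|\hat\psi(w/m)|^2\,|w|^{-(d-1)}\,|\hat f(\xi',w)|^2\,d\xi'\,dw .$$
The function $\psi$ is $2^{-d}$ times a $d$-th difference of $1_{[0,1)}$. Hence $|\hat\psi(w)|\le|\sin\pi w|^d$, and so $|\hat\psi(w)|^2\le(\pi|w|)^{d-1}$. It follows that $\int T^2da\le\pi^{d-1}\rho^2m^{-(d+1)}\|f\|_2^2$. ∎

The next proof counts $d$-tuples of points. It uses that a measure which does not concentrate on small convex sets spans large simplices, a principle studied by Gressman (2011).

**Lemma A.5.** *There is $C_2\ge1$, depending only on $d$, with the following property. Let $\Lambda$ be large in terms of $d$, let $\kappa=S^{1-1/d}\ge\Lambda^4$, and put $\gamma=C_2S^{1/d}m^{-(d+1)}$. Then $\tau\le e^\Lambda$ independent uniform points are $(S,\kappa,\gamma)$-thin with probability at least $1-e^{-3\Lambda}$.*

*Proof.* For a tuple $p=(p_1,\dots,p_d)$ of points of $\mathbb R^d$, let $\det p$ be the absolute value of the determinant with rows $(p_l',1)$. With $e_d$ the last unit vector, define the prism
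$$\Pi(p)=\Big\{\sum_lw_lp_l+te_d\;:\;\sum_lw_l=1,\ |w_l|\le1,\ |t|\le\frac{(d+1)^2}m\Big\}.$$
It lies in a parallelepiped centered at $p_d$, of volume $2^d(d+1)^2\det p/m$. Put $v=c_0\kappa m/\tau$, where $c_0$ is defined by $2^d(d+1)^2c_0=1/(24d+24)$.

Let $\Omega''$ be the following event: for every $d$-tuple $p$ of sample points with $\det p\le v$, repetitions allowed, the prism $\Pi(p)$ contains $X_j$ for at most $\kappa/(2d+2)$ indices $j$.

Given the points of such a tuple, the number of other indices in its prism is binomial with mean at most $\frac16\cdot\frac\kappa{4d+4}$. By Chernoff's bound, it reaches $\kappa/(4d+4)$ with probability at most $2^{-\kappa/(4d+4)}$. The tuple itself contributes at most $d\le\kappa/(4d+4)$ indices. So $\Omega''$ fails with probability at most $\tau^d2^{-\kappa/(4d+4)}\le e^{-3\Lambda}$. Assume from now on that it holds.

*Among any $d+1$ points of one slab, one lies in the prism of the others.* Their projections to $\mathbb R^{d-1}$ are affinely dependent. Divide the dependence by a coefficient of largest absolute value. After renaming the points as $p_0,\dots,p_d$, we get $p_0'=\sum_{l\ge1}w_lp_l'$ with $\sum w_l=1$ and $|w_l|\le1$. Thus $p_0-\sum w_lp_l=te_d$ for some $t$. Since $\zeta_a$ is affine,
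$$m|t|=\Big|\zeta_a(p_0)-\sum_lw_l\zeta_a(p_l)\Big|\le(d+1)^2 ,$$
which proves the claim.

Let $|J|\le S$ and $N_J(a)>\kappa$. Draw $d+1$ indices independently and uniformly from those $j\in J$ for which $X_j$ is in the slab of $a$. Let $p$ be the tuple of the first $d$ points. By symmetry, the last point lies in $\Pi(p)$ with probability at least $1/(d+1)$. By $\Omega''$, the same probability is at most $\mathbb P(\det p>v)+1/(2d+2)$. So the slab contains at least $N_J(a)^d/(2d+2)$ tuples from $J$ with $\det p>v$.

For a fixed such tuple, the parameters $a$ whose slab contains it lie in the preimage of a cube of side $(d+1)/m$ under a linear map with absolute determinant $\det p$. They therefore have $\mu$-measure $O(m^{-d}/v)$. There are at most $S^d$ tuples, so
$$\int N_J\,1\{N_J>\kappa\}\,d\mu\le\kappa^{1-d}\int N_J^d\,1\{N_J>\kappa\}\,d\mu\le C_2\frac{S^d\,\tau}{\kappa^d\,m^{d+1}}=C_2\frac{S\tau}{m^{d+1}}=\kappa\gamma\tau .\qquad∎$$

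**Proof of Theorem 3.** Choose
$$\kappa=S^{1-1/d},\qquad\rho=\kappa^{-1/2}\Lambda^{-6},\qquad m=\frac\rho{2^{d+2}\varepsilon}.$$
Since $S\le\varepsilon^{-2}$, we have $m\ge2^{-d-2}\varepsilon^{-1/d}\Lambda^{-6}\ge4(d+1)$. So for every $x'\in[0,1]^{d-1}$, the entire vertical section of the slab lies in the cube. Integrating over $x_d$ gives $\int h_a\,d\nu=0$ and $F(H_a)=\int_{H_a}h_a\,d\nu=2^{-d}\rho/m=4\varepsilon$. This proves the first claim.

Take $\lambda$ and $\gamma$ from Lemmas A.4 and A.5. We check the assumptions of Theorem 2:

- $S\le\varepsilon^{-2}\le e^\Lambda$, $\ \kappa\ge S^{1/2}\ge\Lambda^4$ and $\rho^2\kappa=\Lambda^{-12}$.
- $\gamma\ge m^{-(d+1)}\ge e^{-\Lambda}$, because $m\le1/\varepsilon$.
- $\Lambda^9\lambda S=C_1\Lambda^{-3}S^{1/d}m^{-(d+1)}\le\gamma$.

Since $4/\Lambda<1/4$, the algorithm must read more than
$$\frac1\gamma=c\,\varepsilon^{-(d+1)}\,\Lambda^{-6(d+1)}\,S^{-\frac{(d+1)(d-1)}{2d}-\frac1d}$$
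samples. The exponent of $S$ equals $-\alpha$. ∎

#### A.1.3 Halfspaces as nested brackets

We use two published results.

*Cutting lemma* (Chazelle and Friedman, 1990; for multiplicities see Matoušek, 1991). For every multiset of $N$ hyperplanes in $\mathbb R^d$ and every $t\ge1$, the space can be covered by $O(t^d)$ generalized simplices, the interior of each meeting at most $N/t$ of the hyperplanes. A generalized simplex is a full-dimensional intersection of at most $d+1$ closed halfspaces.

*Relative deviations* (see Boucheron et al., 2005, Theorem 5.1). Let $P$ be the law of $X$, and consider a class of sets of bounded VC dimension. For $N\ge2$ i.i.d. examples, with probability at least $1-\delta$, every set $A$ of the class satisfies
$$\max\big(|\hat P(A)-P(A)|,\ |\hat F(A)-F(A)|\big)\le\sqrt{P(A)\Gamma/N}+\Gamma/N,\qquad\Gamma=O(\log(N/\delta)).\tag{5}$$
The bound for $F$ follows by applying the usual statement to $A\times\{1\}$ and $A\times\{-1\}$.

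**Lemma A.6.** *There are a constant $C_3\ge1$ and a class $\mathcal U$ of finite VC dimension, both depending only on $d$, with the following property. For every multiset of $N$ points and every $t\ge1$, there are at most $C_3t^d$ brackets $(B,U)$ with $U\in\mathcal U$ that together contain all halfspaces, and each $U$ contains at most $N/t$ of the points.*

*Proof.* Every halfspace has the form $H_w=\{x:\varphi_x(w)\ge0\}$, where $\varphi_x(w)=\langle w,(x,1)\rangle$ and $w_l=\pm1$ for some $l\le d$. This gives $2d$ charts. Each is an affine copy of $\mathbb R^d$, on which every $\varphi_x$ is affine.

In each chart, apply the cutting lemma to the zero sets of the nonconstant $\varphi_x$, where $x$ ranges over the given points. For every relatively open face $\Sigma$ of every simplex, including its interior, put
$$B=\{x:\varphi_x\ge0\text{ on }\Sigma\},\qquad U=\{x:\varphi_x\text{ takes a positive and a negative value on }\Sigma\}.$$
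There are $O(t^d)$ faces, and they cover the charts.

Let $w\in\Sigma$. Clearly $B\subset H_w$. If $x\in H_w\setminus B$, then $\varphi_x(w')<0$ for some $w'\in\Sigma$. Extending the segment from $w'$ slightly beyond $w$ gives a point of $\Sigma$ where $\varphi_x$ is positive. So $x\in U$, and $(B,U)$ contains $H_w$.

If $x\in U$, then $\varphi_x$ takes both signs in the interior of the simplex, so its zero set meets that interior. Hence $U$ contains at most $N/t$ of the points.

Finally, the closure of $\Sigma$ is generated by a bounded number of points and directions. So $U$ is a Boolean combination of a bounded number of affine inequalities in $x$. Such sets form a class of bounded VC dimension. ∎

**Proof of Theorem 4.** We may assume that $\eta\le2/(d+1)$. We may also assume that $M\le\varepsilon^{-2d/(d+1)}$, since at this value the claimed sample size is already $O(\varepsilon^{-2})$.

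*Parameters.* Choose a constant integer $b\ge2$ so large that $K=\lceil C_3(4b)^d\rceil\le b^{d+\eta/2}$. Put
$$m=\varepsilon^{-1}M^{-(d-1)/(2d)},\qquad k=\lfloor\log_bm\rfloor,\qquad g=\lfloor\log_KM\rfloor .$$
Then $\varepsilon^{-2/(d+1)}\le m\le1/\varepsilon$ and $b^g\le M^{1/d}\le m$. So $g\le k$, and every block has at most $K^g\le M$ nodes.

Let $\Gamma=O(\log(1/\varepsilon))$ be valid in (5) for $\delta=\varepsilon^{d+2}$, for all $N\le\varepsilon^{-3}$, and for the intersections of one fixed set with the members of $\mathcal U\cup\mathcal H\cup\{\mathbb R^d\}$. With a large constant $C_4$, the batch sizes are
$$N_i'=\lceil16\,b^{i+1}\Gamma\rceil,\quad N_i=\lceil C_4(i+1)^5b^{-i}\varepsilon^{-2}\rceil\quad(i<k),\qquad N_k=\lceil64\,b^{-k}\varepsilon^{-2}\Gamma\rceil .$$

A node obtains its children by applying Lemma A.6 with $t=4b$ to its stored points. It uses a fixed rule, and repeats brackets to get exactly $K$ children. Every halfspace then belongs to $\mathcal H_z$ for some leaf $z$.

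Every batch is fresh, so the concentration bounds below apply conditionally on the past. We invoke (5) at most $4K^k\le4\varepsilon^{-(d+1)}$ times, with total failure probability at most $4\varepsilon$.

*Regions.* We show by induction that $P(U_z)\le b^{-i}$ at depth $i$. This is trivial at the root. If it holds at $z$, then (5) for the batch of size $N_i'$ gives $\hat P(U_z)\le2b^{-i}$. So $z$ stores $O(\Gamma)$ examples, and every child $z'$ has $\hat P(U_{z'})\le\frac12b^{-(i+1)}$. If $P(U_{z'})>b^{-(i+1)}$, then (5) would give $\hat P(U_{z'})\ge\frac{11}{16}P(U_{z'})$, a contradiction.

*Accuracy.* A child $z'$ of a node of depth $i$ has $P(A_{z'})\le b^{-i}$, and $b^{-i}\ge\varepsilon$. By Bernstein's inequality, for $C_4$ large enough,
$$|\hat F(A_{z'})-F(A_{z'})|\le\frac\varepsilon{8(i+1)^2}$$
fails with probability at most $K^{-(i+1)}2^{-i}/20$. Over the whole tree these probabilities sum to at most $1/10$.

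At a leaf $z$, (5) and $b^k\le1/\varepsilon$ give $|\hat F(H\cap U_z)-F(H\cap U_z)|\le\varepsilon/4$ for all $H$. By (1), every score differs from the corresponding $F(H)$ by at most $(\pi^2/48+1/4)\varepsilon<\varepsilon/2$.

So a halfspace of largest score solves learning, the largest absolute score solves estimation, and comparing that score with $\varepsilon/2$ solves testing. The total failure probability is at most $1/10+4\varepsilon\le1/3$.

*Memory.* At each of the $O(\log(1/\varepsilon))$ inner levels of the recursion, the algorithm holds $O(M\Gamma)$ examples and $O(M)$ counters. Brackets are recomputed from these examples when needed.

The regions of a block of leaves all lie in the region of their common ancestor, which has mass at most $b^{g-k}$. By (5), the number of examples stored for this block is
$$O(N_kb^{g-k}+\Gamma)=O\big(\Gamma M^{1/d}m^{-2}\varepsilon^{-2}+\Gamma\big)=O(M\Gamma).$$
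Each of the two records is kept as a copy of this working memory at the time it was set. The algorithm aborts if a storage bound is exceeded, which happens only on the failure events above.

*Samples.* Let $n_i$ be the number of examples read directly by one call of depth $i$. Then
$$\sum_{i\le k}n_i=O\big(\Gamma/\varepsilon+\varepsilon^{-2}+\Gamma\varepsilon^{-2}/m\big)=O(\varepsilon^{-2}).$$
Since $b^i\le1/\varepsilon$, we also have $n_i=O(b^{-i}\varepsilon^{-2}\log^5(1/\varepsilon))$. There are $\max(1,K^{i-g})\le1+K^{i+1}/M$ calls of depth $i$. The total number of examples is therefore
$$O(\varepsilon^{-2})+O\Big(\frac{(K/b)^k\log^5(1/\varepsilon)}{M\varepsilon^2}\Big)=O\Big(\varepsilon^{-2}+\frac{m^{d-1}}{M\varepsilon^{2+\eta}}\Big).$$
Finally, $m^{d-1}/(M\varepsilon^2)=\varepsilon^{-(d+1)}M^{-\alpha}$. ∎

#### A.1.4 The trade-off and its applications

**Proof of Theorem 1.** An example on $G_\varepsilon$ takes $O(\log(1/\varepsilon))$ bits. The upper bound follows from Theorem 4 with $M=s/(C\log^3(1/\varepsilon))$ and with $\eta/2$ in place of $\eta$.

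For the first term of the lower bound, let $X$ be uniform on $G_\varepsilon$. Let $\chi(x)=1$ for $x_1<1/2$, and $\chi(x)=-1$ otherwise. Consider the three distributions with $\mathbb E[Y\mid X]=8j\varepsilon\chi(X)$ for $j\in\{-1,0,1\}$. Testing and estimation distinguish $j=0$ from $j=1$, and learning distinguishes $j=1$ from $j=-1$. The pairwise Kullback–Leibler divergences are $O(\varepsilon^2)$, so Pinsker's inequality gives $n=\Omega(\varepsilon^{-2})$.

If $s>\varepsilon^{-\sigma}$, the second term is smaller than the first, and we are done. Otherwise put $S=s+\lceil\Lambda^8\rceil$ with $\Lambda=(d+1)\ln(1/\varepsilon)$. Since $\sigma<2$, we have $S\le\varepsilon^{-2}$.

Take the family of Theorem 3, and round each $X_t$ down to $G_\varepsilon$ before passing it to the algorithm. Under $D_0$, data and label remain independent. Rounding changes membership in $H_a$ only on a set of volume $O(\varepsilon^2)$. So under $D_a$ the rounded distribution has $F(H_a)\ge3\varepsilon$.

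Each task now yields an algorithm as in the second part of Theorem 3.

- A tester is used as it is.
- The output of an estimator is compared with $\frac32\varepsilon$.
- For a learner, we keep its final state, which together with the seed determines its output $\hat H$. We estimate $F(\hat H)$ from $\lceil100\varepsilon^{-2}\rceil$ further examples with one counter, and compare the result with $\varepsilon$. Under $D_0$ we have $F(\hat H)=0$. Under $D_a$ we have $F(\hat H)\ge2\varepsilon$ with probability at least $2/3$. By Chebyshev's inequality, the estimate errs by $\varepsilon$ or more with probability at most $1/100$.

In each case at most $S$ bits and $n+O(\varepsilon^{-2})=O(n)$ samples are used. Theorem 3 gives $n=\Omega(\varepsilon^{-(d+1)}S^{-\alpha}\Lambda^{-6(d+1)})$. The claim follows from $S\le3s\Lambda^8$ and $8\alpha\le4(d+1)$. ∎

**Proof of Corollary 1.** We have $\alpha\sigma=d-1$. For the first claim, substitute $s=\lceil\varepsilon^{-\sigma-\eta}\rceil$ into the upper bound of Theorem 1 and use $\alpha\ge1$. The other two claims follow by rearranging the lower bound. ∎

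**Proof of Corollary 2.** For the upper bound, draw a uniform label for each pair of samples. Pass on the sample of $Q$ if the label is $+1$, and the sample of $P$ otherwise. The resulting distribution $D$ has $\Delta(D)=\frac12\|P-Q\|_{\mathcal H}$, and data and label are independent if $P=Q$. Apply Theorem 4 with accuracy $\varepsilon/2$, counting bits as in the proof of Theorem 1.

For the lower bound, let $P$ be uniform on $G_\varepsilon$, and suppose that the test reads $n$ samples of $Q$. The choice $Q=(1+8\varepsilon\chi)P$ gives $n=\Omega(\varepsilon^{-2})$. We may assume that $n\le\varepsilon^{-(d+1)}$ and $s\le\varepsilon^{-\sigma}$. Take $S$ and the rounded slab family from the proof of Theorem 1.

Read $4n$ labelled examples, and use those with label $+1$ as samples of $Q$. Generate the samples of $P$ from the seed. One counter tracks the position in the prescribed order, so $S$ bits suffice. Output $0$ if fewer than $n$ labels are positive. This event has the same probability, at most $1/10$, under $D_0$ and under every $D_a$.

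Given the labels, the samples of $Q$ are i.i.d. Under $D_0$ we have $Q=P$, and under $D_a$ we have $Q(H_a)-P(H_a)\ge3\varepsilon$. So the probability of output $1$ under $D_a$ exceeds that under $D_0$ by at least $\frac9{10}\cdot\frac13\ge\frac14$. Theorem 3 now gives the bound as before. ∎
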